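# Approximation by DC functions on Hadamard manifolds: curvature and rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the Lipschitz constants of two convex functions must be if their difference is to approximate an arbitrary 1-Lipschitz function within $\epsilon$ on a ball of radius $R$ of a Hadamard manifold. The order is $R/\epsilon$ in Euclidean space, and the usual regularization adds a term $R\sqrt\kappa$ when the curvature is at least $-\kappa$. We prove that on each symmetric Hadamard manifold a bound linear in $R/\epsilon$ holds at all scales. On an irreducible symmetric space of noncompact type and rank $r$, the optimal coefficient of $R/\epsilon$ lies between $cr$ and $Cr\log 2r$, whatever the dimension. On the $n\times n$ positive definite matrices one explicit function, depending only on $n$ and $\epsilon$, can be subtracted for all objectives. On these matrices the curvature term is necessary when $R$ is large, $n\ge R^{4/3}$ and $\epsilon\le R^{2/3}$.

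**Keywords** DC functions · Hadamard manifolds · positive definite matrices · symmetric spaces · uniform approximation

**Mathematics Subject Classification** 90C26 · 52A41 · 53C35 · 41A30

## 1 Introduction

One reason for studying differences of convex functions (DC functions) is that they approximate every continuous function on a compact convex subset of $\mathbb R^n$; see [1], [2]. For Lipschitz functions this fact is quantitative and independent of the dimension. If $f$ is 1-Lipschitz on a Hilbert space, sup-convolution shows that $f+|x|^2/\epsilon$ is within $\epsilon$ of a convex function [3]. Cepedello Boiso [4] proved that approximation on bounded sets, with components bounded on bounded sets, is possible exactly in the superreflexive Banach spaces.

DC programming was brought to Hadamard manifolds by Souza and Oliveira [5], who give density as one of their motivations. Their proximal point algorithm for $g-h$ follows a geodesic along a subgradient of $h$ and then takes a proximal step for $g$. Its descent estimate uses only the sign of the curvature. Further methods appear in [6], [7]. In these works the decomposition is given. It is natural to ask whether good decompositions, like the descent estimate, are available however negative the curvature is.

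Let $M$ be a Hadamard manifold with base point $o$. For $R\ge\epsilon>0$, let $\Lambda_M(R,\epsilon)$ be the infimum of the numbers $\Lambda$ such that every 1-Lipschitz function $f$ on the ball $B(o,R)$ satisfies

$$|f-(g-h)|\le\epsilon \tag{1}$$

for some convex $\Lambda$-Lipschitz functions $g,h$ on that ball. Put

$$\alpha(M)=\inf\{A:\ \Lambda_M(R,\epsilon)-AR/\epsilon\ \text{ is bounded above for } R\ge\epsilon>0\}.$$

If the sectional curvature is at least $-\kappa$, Riemannian sup-convolution, studied by Azagra and Ferrera [8], gives

$$\Lambda_M(R,\epsilon)\le C\,(R/\epsilon+R\sqrt\kappa). \tag{2}$$

Here and below $c$ and $C$ are positive absolute constants. We know of no better estimate in the literature. It has the Euclidean order when $\epsilon\sqrt\kappa\le1$, so the question concerns large scales, for instance a fixed relative accuracy $\epsilon/R$ on a growing ball. The same quantity $R\sqrt\kappa$ cannot be removed from the complexity of convex minimization, even on hyperbolic spaces [9]–[11].

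We show that DC approximation behaves differently. The constant $\alpha(M)$ is finite for every symmetric Hadamard manifold. If $M$ is irreducible, of noncompact type and of rank $r$, then

$$c\,r\le\alpha(M)\le C\,r\log 2r. \tag{3}$$

The central case is the manifold $\mathbb P_n$ of positive definite matrices. If $\lambda_1,\dots,\lambda_n$ are the logarithms of the eigenvalues, the single function

$$h=A_n\Big(\frac1\epsilon\sum_i\lambda_i^2+2\sum_{i<j}|\lambda_i-\lambda_j|\Big),\qquad A_n\le Cn\log 2n,$$

can be used in (1) for every 1-Lipschitz $f$, on all of $\mathbb P_n$. When the rank may grow, (2) is optimal: it gives the exact order on $\mathbb P_n$ if $R$ is large, $n\ge R^{4/3}$ and $\epsilon\le R^{2/3}$. The same construction gives a bounded Hadamard space on which some Lipschitz function is not a uniform limit of differences of bounded convex functions. We do not know whether the logarithm in (3) is needed.

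As in [3], [4], the function $g$ is a supremum of convex supports. The new point is the construction of the supports by averaging log-determinants over shifts of the Cholesky diagonal. One step of their analysis is the negative correlation of determinantal measures [12]. The lower bounds use martingales, a known obstruction to DC representations in Banach spaces [13]. One of our martingales was suggested by the last passage formulas of [14], and the other is built on the chip-firing game of [15].

Sect. 2 fixes notation, and Sect. 3 gives general tools for upper and lower bounds. The upper bound on $\mathbb P_n$ is proved in Sect. 4 and the lower bounds in Sect. 5. Sect. 6 proves (3). An example and an application are given in Sect. 7.

## 2 Basic Concepts

The facts recalled without proof in this section can be found in [16]–[18].

A *Hadamard manifold* is a complete simply connected Riemannian manifold of nonpositive sectional curvature. Balls $B(x,r)$ are closed. A function on a convex set is *convex* if it is convex along every geodesic. If the curvature is at least $-\kappa$, then along a unit speed geodesic $\gamma$,

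$$2\le\frac{d^2}{dt^2}\,d^2(\gamma(t),y)\le2\big(1+\sqrt\kappa\,d(\gamma(t),y)\big). \tag{4}$$

A convex function with oscillation $\omega$ on $B(o,2R)$ is $\omega/R$-Lipschitz on $B(o,R)$, as one sees by prolonging geodesics by the length $R$. A 1-Lipschitz function on a subset of $M$ has a 1-Lipschitz extension to $M$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $[A,B]=AB-BA$, and $A\circ B$ for the entrywise product. Vectors of $\mathbb R^n$ are identified with diagonal matrices.

The real positive definite $n\times n$ matrices, with the norm $\|X^{-1/2}VX^{-1/2}\|$ on the tangent space at $X$, form a Hadamard manifold $\mathbb P_n$ with curvature in $[-1,0]$. Its base point is $I$. For invertible $G$, the map $X\mapsto GXG^T$ is an isometry. The geodesics through $GG^T$ are the curves $Ge^{tV}G^T$ with $V$ symmetric, and their speed is $\|V\|$. Let $\lambda(X)$ be the vector of logarithms of the eigenvalues of $X$, in nonincreasing order. Then $d(X,I)=|\lambda(X)|$.

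Every $X\in\mathbb P_n$ has a unique *Cholesky factor*, that is, a lower triangular $G$ with positive diagonal and $X=GG^T$. Define $a(X),\rho\in\mathbb R^n$ by

$$a_i(X)=2\log G_{ii},\qquad \rho_i=\frac{n+1}2-i .$$

Note that $|\rho|\le n^{3/2}/3$. The next result is Weyl's majorant theorem applied to $G$; see [18, Chapter II].

**Theorem 1** *The vector $a(X)$ is a convex combination of permutations of $\lambda(X)$. In particular,*

$$|a(X)|\le|\lambda(X)|,\qquad\langle\rho,a(X)\rangle\le\langle\rho,\lambda(X)\rangle .$$

If $T(t)=\exp(tU+\frac{t^2}2U_2+O(t^3))$ is a smooth curve of matrices, multiplying the expansions gives

$$(TT^T)'(0)=U+U^T,\qquad (TT^T)''(0)=(U+U^T)^2+U_2+U_2^T-[U^T,U]. \tag{5}$$

**Proposition 1** *Let $G$ be the Cholesky factor of $X$ and let*

$$\gamma(t)=Ge^{tV}G^T,\qquad V=D+S+S^T, \tag{6}$$

*with $D$ diagonal and $S$ strictly lower triangular. The Cholesky factor of $\gamma(t)$ is $GT(t)$, with $T$ as in (5), $U=D/2+S$, $U_2$ lower triangular, and*

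$$U_2+U_2^T=[U^T,U]=[S^T,S]+\tfrac12[D,S]+\tfrac12[S^T,D]. \tag{7}$$

*Moreover, for every $\nu\in\mathbb R^n$,*

$$(a\circ\gamma)'(0)=D,\qquad\langle\nu,(a\circ\gamma)''(0)\rangle=\sum_{i>j}(\nu_j-\nu_i)S_{ij}^2 . \tag{8}$$

*Proof* Let $T(t)$ be the Cholesky factor of $e^{tV}$. Its logarithm is lower triangular. Comparing (5) with the derivatives $V$ and $V^2$ of $e^{tV}$ gives $U$ and (7). The vector $a(\gamma(t))-a(X)$ is twice the diagonal of $\log T(t)$. Its first two derivatives are therefore $D$ and the diagonal of $[S^T,S]$, which is (8). □

By (8), $\langle\rho,a(\cdot)\rangle$ is convex. By Theorem 1, $\langle\rho,\lambda(X)\rangle$ is the maximum of $\langle\rho,a(Q^TXQ)\rangle$ over orthogonal $Q$, so it is convex too.

## 3 DC Approximation on Hadamard Manifolds

We call a convex function $h:M\to\mathbb R$ *$\epsilon$-supported* if for every $y\in M$ there is a continuous convex function $\varphi_y$ on $B(y,\epsilon)$ such that

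1. $\varphi_y(y)=h(y)$;
2. $\varphi_y\le h+\epsilon$ on $B(y,\epsilon)$;
3. $\varphi_y(x)\le h(x)-\epsilon$ whenever $\epsilon/2\le d(x,y)\le\epsilon$.

This property is preserved by adding a convex function and by restricting to a complete totally geodesic submanifold.

**Proposition 2** *Let $h$ be $\epsilon$-supported. For every 1-Lipschitz $f:M\to\mathbb R$ there is a convex $g:M\to\mathbb R$ such that (1) holds on $M$. If $R\ge\epsilon$ and $0\le h\le\omega$ on $B(o,2R)$, then $\Lambda_M(R,\epsilon)\le\omega/R+6$.*

*Proof* Put

$$g(x)=\sup\{f(y)+\varphi_y(x):\ d(x,y)\le\epsilon\}-\epsilon .$$

The term $y=x$ equals $f(x)+h(x)$, and every term is at most $f(x)+h(x)+2\epsilon$. This gives (1).

By item 3, the terms with $d(x,y)\ge\epsilon/2$ do not exceed the term $y=x$. Hence, for $x\in B(x_0,\epsilon/4)$, the supremum may be taken over the fixed set of points $y\in B(x_0,3\epsilon/4)$. Each corresponding $\varphi_y$ is convex on $B(x_0,\epsilon/4)$. Thus $g$ is convex near every point, and so it is convex.

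Finally, the oscillation of $g$ on $B(o,2R)$ is at most $\omega+4R+2\epsilon$. □

The next proposition contains the standard estimates. It shows that $1/32\le\alpha(\mathbb R^m)\le16$ in every dimension.

**Proposition 3** *If the curvature of $M$ is at least $-\kappa$, then $h=4(1/\epsilon+\sqrt\kappa)\,d^2(\cdot,o)$ is $\epsilon$-supported, and*

$$\Lambda_M(R,\epsilon)\le16R/\epsilon+16R\sqrt\kappa+6 .$$

*On every Hadamard manifold of positive dimension, $\Lambda_M(R,\epsilon)\ge R/(32\epsilon)$ for $R\ge4\epsilon$.*

*Proof* By (4), $\varphi_y=h-(4/\epsilon)d^2(\cdot,y)$ is convex on $B(y,\epsilon)$. It satisfies items 1–3, so Proposition 2 applies.

For the lower bound take the points $x_j=\gamma(4\epsilon j)$, $|j|\le p=\lfloor R/(4\epsilon)\rfloor$, on a unit speed geodesic with $\gamma(0)=o$. Let $f$ be the distance to the points with even $j$. If (1) holds, each of the $2p-1$ second differences of $(g-h)(x_j)$ has modulus at least $4\epsilon$. The second differences of $g(x_j)$ are nonnegative and sum to at most $8\Lambda\epsilon$, and the same holds for $h$. Hence $\Lambda\ge(2p-1)/4\ge R/(32\epsilon)$. □

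Better lower bounds come from random points along which convex functions almost increase in expectation.

**Proposition 4** *Let $N\ge2$, and let $X_1,\dots,X_N$ be random points of $B(o,R)$ taking finitely many values. Write $\Delta_ju=\mathbb E\,u(X_{j+1})-\mathbb E\,u(X_j)$. Suppose that*

1. *$\Delta_ju\ge-R/N$ for all $j$ and all convex 1-Lipschitz $u$ on $B(o,R)$;*
2. *there are sets $Z_1,\dots,Z_N$, at mutual distances at least $8\epsilon$, with $\Pr(X_j\in Z_j)\ge3/4$.*

*Then $\Lambda_M(R,\epsilon)\ge N\epsilon/(8R)$.*

*Proof* Let $f$ be the minimum of $8\epsilon$ and the distance to the union of the $Z_j$ with $j$ even. Then $\mathbb Ef(X_j)\le2\epsilon$ for even $j$ and $\mathbb Ef(X_j)\ge6\epsilon$ for odd $j$. So (1) implies

$$\sum_{j=1}^{N-1}\big(|\Delta_jg|+|\Delta_jh|\big)\ge2\epsilon(N-1)\ge N\epsilon. \tag{9}$$

For convex 1-Lipschitz $u$, item 1 gives $\sum_j|\Delta_ju|\le\sum_j\Delta_ju+2R\le4R$. The left side of (9) is therefore at most $8\Lambda R$. □

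## 4 A Universal Component

Let $J=\lceil\log_2\sqrt{8n}\,\rceil$ and $A_n=512\,nJ$. On $\mathbb P_n$ consider the convex function

$$h_\epsilon(X)=A_n\Big(\frac{|\lambda(X)|^2}{\epsilon}+4\langle\rho,\lambda(X)\rangle\Big). \tag{10}$$

This is the function of Sect. 1. To show that it is $\epsilon$-supported we need a substitute for the kernel $d^2(\cdot,y)$ of Proposition 3. Its second derivative in the directions $D$ of (6) must stay bounded as $\epsilon$ grows.

For $X$ with Cholesky factor $G$ and $H\in\mathbb R^n$, put $X^H=Ge^HG^T$. For $\theta>0$, let $\mathbb E_\theta$ denote the average over independent $H_1,\dots,H_n$, with $H_i$ uniform on

$$\Big[-\frac\theta2+\frac{(i-1)\theta}n,\ -\frac\theta2+\frac{i\theta}n\Big].$$

Thus $-\theta/2\le H_1\le\dots\le H_n\le\theta/2$.

**Proposition 5** *Let $z,\theta>0$ and $\Psi(X)=\mathbb E_\theta\log\det(I+zX^H)$. Along the geodesic (6),*

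$$(\Psi\circ\gamma)''(0)\le\frac{4n}\theta\|D\|^2+4\|S\|^2 .$$

*Proof* Fix $H$ and let $\Gamma_{ij}=e^{-|H_i-H_j|/2}$. The matrix $\Gamma$ has unit diagonal. It is positive semidefinite because $e^{-|u|/2}$ has a positive Fourier transform. Since $H$ is nondecreasing,

$$e^{-H/2}Le^{H/2}=\Gamma\circ L\quad\text{for every lower triangular }L .$$

Put $\tilde G=Ge^{H/2}$, $\tilde T=e^{-H/2}Te^{H/2}$ and $Z=\tilde T\tilde T^T$. Then $\gamma(t)^H=\tilde GZ(t)\tilde G^T$. The curve $\tilde T$ has the form used in (5), with coefficients $\Gamma\circ U$ and $\Gamma\circ U_2$. Write $\tilde S=\Gamma\circ S$ and $\tilde V=D+\tilde S+\tilde S^T$. We apply (5) and (7). The commutators containing $D$ cancel, because $\Gamma\circ[D,S]=[D,\tilde S]$. We obtain

$$Z'(0)=\tilde V,\qquad Z''(0)=\tilde V^2+\Gamma\circ[S^T,S]-[\tilde S^T,\tilde S].$$

Let $P=z\tilde G^T\tilde G\,(I+z\tilde G^T\tilde G)^{-1}$. This matrix is symmetric, $0\preceq P\preceq I$, and

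$$\log\det(I+z\tilde GZ\tilde G^T)=\log\det(I+zX^H)+\log\det\big(I+P(Z-I)\big). \tag{11}$$

The second derivative of (11) at $t=0$ is $\operatorname{tr}(PZ'')-\operatorname{tr}(PZ'PZ')$, that is,

$$\mathcal Q(\tilde V)+\operatorname{tr}\big((\Gamma\circ P)[S^T,S]\big)-\operatorname{tr}\big(P[\tilde S^T,\tilde S]\big), \tag{12}$$

where $\mathcal Q(W)=\operatorname{tr}(PW(I-P)W)$ for symmetric $W$.

The Schur product theorem gives $0\preceq\Gamma\circ P\preceq I$. Also $\|\tilde S\|\le\|S\|$. So each of the last two terms of (12), with its sign, is at most $\|S\|^2$.

In an orthonormal eigenbasis of $P$, with eigenvalues $p_i$,

$$\mathcal Q(W)=\frac12\sum_{i,j}\big(p_i(1-p_j)+p_j(1-p_i)\big)W_{ij}^2 .$$

Hence $0\le\mathcal Q(W)\le\|W\|^2/2$, and $\mathcal Q(\tilde V)\le2\mathcal Q(D)+2\|S\|^2$.

Return to the standard basis. From $P^2\preceq P$ we get $\sum_{j\ne i}P_{ij}^2\le P_{ii}-P_{ii}^2$. Therefore

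$$\mathcal Q(D)=\sum_i(P_{ii}-P_{ii}^2)D_i^2-\sum_{i\neq j}P_{ij}^2D_iD_j\le2\sum_i(P_{ii}-P_{ii}^2)D_i^2 .$$

It follows that (12) is at most

$$4\sum_i(P_{ii}-P_{ii}^2)D_i^2+4\|S\|^2 .$$

Finally, take $Z$ diagonal in (11). This shows that the first two derivatives of $\log\det(I+zX^H)$ with respect to $H_i$ are $P_{ii}$ and $P_{ii}-P_{ii}^2$. So $P_{ii}-P_{ii}^2$ is the derivative in $H_i$ of a function with values in $[0,1]$. Its average over an interval of length $\theta/n$ is at most $n/\theta$. □

**Theorem 2** *For all $n\ge1$ and $\epsilon>0$, the function $h_\epsilon$ is $\epsilon$-supported. Consequently, for every 1-Lipschitz $f:\mathbb P_n\to\mathbb R$ there is a convex $g$ with $|f-(g-h_\epsilon)|\le\epsilon$ on $\mathbb P_n$, and*

$$\Lambda_{\mathbb P_n}(R,\epsilon)\le4A_n\big(R/\epsilon+n^{3/2}\big)\qquad\text{for all }R\ge\epsilon .$$

*Proof* On $B(I,2R)$ we have $0\le h_\epsilon\le A_n(4R^2/\epsilon+8|\rho|R)$. So the last two assertions follow from the first and Proposition 2.

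If $\epsilon<32\sqrt n$, then $A_n\ge4+4\epsilon$. In this case $h_\epsilon$ is the function of Proposition 3, with $\kappa=1$, plus a convex function, and we are done. Assume from now on that $\epsilon\ge32\sqrt n$.

Let $\Theta=\{2^{-j}\epsilon:\ 2\le j\le J+1\}$, and define

$$K(X)=\sum_{\theta\in\Theta}\theta\;\mathbb E_\theta\Big[\log\det\big(I+e^{-\theta}X^H\big)+\log\det\big(I+e^{-\theta}(X^H)^{-1}\big)\Big]\ \ge0 .$$

The second logarithm equals $\log\det(I+e^\theta X^H)-\log\det X^H-n\theta$, and $\log\det X^H$ is affine along geodesics. The set $\Theta$ has $J$ elements, whose sum is at most $\epsilon/2$. Proposition 5 therefore gives

$$(K\circ\gamma)''(0)\le8nJ\|D\|^2+4\epsilon\|S\|^2 . \tag{13}$$

Next we estimate the values of $K$. Since $e^{-\theta/2}X\preceq X^H\preceq e^{\theta/2}X$, we have $|\lambda_i(X^H)-\lambda_i(X)|\le\theta/2$. For $X=I$ this yields

$$K(I)\le2n\sum_{\theta\in\Theta}\theta e^{-\theta/2}\le4n\int_0^\infty e^{-u/2}du=8n\le\frac{\epsilon^2}{128}. \tag{14}$$

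For general $X$ it yields

$$K(X)\ge\sum_i\sum_{\theta\in\Theta}\theta\max\{|\lambda_i(X)|-3\theta/2,\,0\}.$$

Suppose $d(X,I)\le\epsilon$. If $|\lambda_i|\ge2^{-J}\epsilon$, some $\theta\in\Theta$ satisfies $2\theta\le|\lambda_i|\le4\theta$, and then $\theta(|\lambda_i|-3\theta/2)\ge\lambda_i^2/8$. The other indices contribute at most $n4^{-J}\epsilon^2\le\epsilon^2/8$ to $|\lambda|^2$. Hence

$$K(X)\ge\frac{\epsilon^2}{64}\qquad\text{if }\ \epsilon/2\le d(X,I)\le\epsilon . \tag{15}$$

Now fix $Y=Qe^\mu Q^T$, with $Q$ orthogonal and $\mu=\lambda(Y)$. The isometry $X\mapsto\hat X=e^{-\mu/2}Q^TXQe^{-\mu/2}$ sends $Y$ to $I$, and $a(Q^TXQ)=\mu+a(\hat X)$. Put

$$\ell_Y(X)=A_n\Big(\frac{|\mu+a(\hat X)|^2}\epsilon+4\langle\rho,\mu+a(\hat X)\rangle\Big),\qquad
\varphi_Y(X)=\ell_Y(X)-\frac{128}\epsilon\big(K(\hat X)-K(I)\big).$$

By Theorem 1, $\ell_Y\le h_\epsilon$, with equality at $Y$. Together with $K\ge0$, (14) and (15), this gives items 1–3 of Sect. 3.

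It remains to prove that $\varphi_Y$ is convex on $B(Y,\epsilon)$. Take $X$ in this ball and write a geodesic through $\hat X$ in the form (6). By (8), the second derivative of $\ell_Y$ along it is

$$A_n\Big(\frac2\epsilon\|D\|^2+\sum_{i>j}(\nu_j-\nu_i)S_{ij}^2\Big),\qquad\nu=\frac2\epsilon\big(\mu+a(\hat X)\big)+4\rho .$$

The vector $\mu$ is nonincreasing, and $|a(\hat X)|\le d(X,Y)\le\epsilon$ by Theorem 1. Thus $\nu_j-\nu_i\ge4-2\sqrt2>1$ for $i>j$. By (13), the second derivative of $\varphi_Y$ is at least

$$\frac{2A_n-1024\,nJ}\epsilon\|D\|^2+(A_n-512)\|S\|^2\ge0 .$$ □

## 5 Lower Bounds

We first show that the factor $n$ in Theorem 2 is needed. In Euclidean space, $n$ fair steps of length $\tau$ produce a displacement of order at most $\tau\sqrt n$. In $\mathbb P_n$ they can produce a displacement of order $\tau n$, while the distance from $I$ grows only at the Euclidean rate.

**Theorem 3** *Let $n\ge24$ and $s\ge5000\,n^{3/2}$. For all sufficiently large $\epsilon$, depending on $n$ and $s$,*

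$$\Lambda_{\mathbb P_n}(s\epsilon,\epsilon)\ge c\,ns .$$

*Proof* Put

$$R=s\epsilon,\quad N=\lfloor n(s/500)^2\rfloor\ge100n^4,\quad W=2^{2nN+n}+1,\quad\tau=80\epsilon/n,\quad t=e^{\tau/2}.$$

The numbers $N$ and $W$ do not depend on $\epsilon$.

A state consists of an invertible matrix $G$, with columns $b_1,\dots,b_n$, and a vector $z\in\mathbb Z^n$. It represents the point $X=GG^T$. We start from $G=I$, $z=0$, and use two operations.

- A *toss* at $i$ draws an independent fair sign and replaces $b_i,z_i$ by $t^{\pm1}b_i,\ z_i\pm1$. The old point is the midpoint of the two outcomes, so expectations of convex functions do not decrease.
- A *shear* replaces $b_i$ by $b_i+pb_k$, where $k\ne i$ and $p>0$. It multiplies $G$ on the right by a matrix whose singular values other than 1 are $\sigma$ and $1/\sigma$, with $1\le\sigma\le1+p$. So it moves $X$ by at most $2\sqrt2\log(1+p)\le3p$.

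We perform $2N$ rounds, and $X_j$ is the point after round $j$. If $|z|^2>20nN$ at the start of a round, nothing is done. Otherwise, if two coordinates of $z$ are equal, we toss once at each index.

In the remaining case the round is *regular*. We choose an integer $p\in[1,W]$, as described below, and visit the indices in increasing order of their initial values $z_i$. At index $i$ we first shear $b_i$ by $pb_k$, where $k$ is the last index of this round whose toss gave $+$. The shear is omitted if there is no such index. Then we toss at $i$.

*The process stays in the ball.* At all times $|z|\le\sqrt{20nN}+\sqrt n\le6\sqrt{nN}$. Write $G=F\operatorname{diag}(t^{z_i})$. Tosses do not change $F$. In each shear $z_k\le z_i$, so $F$ undergoes a shear with coefficient $pt^{z_k-z_i}\le W$. Hence, for large $\epsilon$,

$$d(X,I)\le\tau|z|+d(FF^T,I)\le0.96R+6nNW\le R .$$

Each round lowers the expectation of a convex 1-Lipschitz function by at most $3nW$. This is at most $R/N$ for large $\epsilon$.

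*Choice of $p$.* Fix the state at the start of a regular round. Fix also a sign pattern whose plus signs occur at $i_1,\dots,i_m$, in order of visit, with $m\ge n/4$. The final columns at these indices are

$$v_1=tb_{i_1},\qquad v_l=t\,(b_{i_l}+pv_{l-1}).$$

Let $v_l'$ be the corresponding columns for another integer $p'\in[1,W]$. Then $v_1'=v_1$ and

$$v_l'-v_l=tp'(v_{l-1}'-v_{l-1})+t(p'-p)v_{l-1}.$$

So, when $v_m'$ is expanded in $v_1,\dots,v_m$, the coefficient of $v_1$ is $t^{m-1}(p')^{m-2}(p'-p)$. If $G$ and $G'$ are the two final matrices, this is an entry of $G^{-1}G'$. The distance between the two outcomes is therefore at least

$$2\log t^{m-1}=(m-1)\tau\ge16\epsilon .$$

Thus any given point is at distance less than $8\epsilon$ from the outcome for at most one value of $p$.

Before round $j$, the variables $X_0,\dots,X_{j-1}$ have at most $2^{2nN}$ possible values in all, and the round has $2^n$ sign patterns. By the definition of $W$, we can choose $p$ before the signs are drawn so that every outcome with $m\ge n/4$ is at distance at least $8\epsilon$ from all these values.

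*Conclusion.* For $N<j\le2N$, let $Z_j$ be the set of values of $X_j$ on the event that round $j$ is regular and has $m\ge n/4$. These sets are at mutual distances at least $8\epsilon$.

Until the process stops, the coordinates of $z$ follow independent simple random walks. By Doob's inequality it stops with probability at most $1/10$. Two such walks coincide after $j-1\ge N$ steps with probability at most $N^{-1/2}$. So a tie has probability at most $n^2/(2\sqrt N)\le1/20$. By Hoeffding's inequality, $m<n/4$ has probability at most $e^{-n/8}<1/20$. Hence $\Pr(X_j\in Z_j)\ge3/4$.

Proposition 4, applied to $X_{N+1},\dots,X_{2N}$, gives $\Lambda_{\mathbb P_n}(R,\epsilon)\ge N/(8s)\ge cns$. □

**Corollary 1** *For every $n\ge1$, $\ cn\le\alpha(\mathbb P_n)\le Cn\log2n$.*

*Proof* The upper bound is Theorem 2. For the lower bound let $s\to\infty$ in Theorem 3 if $n\ge24$, and use Proposition 3 otherwise. □

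We now let $n$ grow with the radius. The next construction involves no shears, and it works at the unit scale of the curvature.

**Theorem 4** *Let $R\ge32$, $0<\epsilon\le R/200$ and $n\ge R^{4/3}$. Then*

$$\Lambda_{\mathbb P_n}(R,\epsilon)\ge\frac{c\,R}{1+\epsilon R^{-2/3}} .$$

*If in addition $\epsilon\le R^{2/3}$, then $c(R/\epsilon+R)\le\Lambda_{\mathbb P_n}(R,\epsilon)\le C(R/\epsilon+R)$.*

*Proof* The second assertion follows from the first and Proposition 3. Put

$$m=\lfloor(R/4)^{2/3}\rfloor\ge4,\qquad k=\lceil(16\epsilon/m)^2\rceil .$$

Since $m\ge\frac45(R/4)^{2/3}$, we have $\epsilon\le m^{3/2}/32$. Hence $k\le m/2$.

A state is now an orthonormal basis $v_1,\dots,v_n$ with integer *heights* $z_i$. It represents $X=\sum_ie^{2z_i}v_iv_i^T$, so that $d(X,I)=2|z|$. We start from the standard basis with all heights 0.

To *fire* two basis vectors $v,w$ of equal height $l$, replace them by $(v+w)/\sqrt2$ and $(v-w)/\sqrt2$. This does not change $X$. Then send one of them, chosen by a fair coin, to height $l+1$, and the other to height $l-1$. The old point is the midpoint of the two outcomes, and $|z|^2$ increases by 2.

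Suppose that the heights $1,\dots,l-1$ are occupied. A *wave* of length $l$ starts by firing two standard basis vectors that have never been used. One of them, $e$, is the *label* of the wave. The vector that rises is fired with a vector that was already at height 1. The vector that rises from there is fired with one at height 2, and so on, until a vector $q$ arrives at height $l$. At the start of the wave all basis vectors other than $e$ are orthogonal to $e$. Therefore

$$\langle q,e\rangle^2=2^{-l}. \tag{16}$$

After the wave, the heights $1,\dots,l-2$ are occupied by the vectors that fell. So we can run waves of lengths $l,l-1,\dots,1$ in succession. Call this a *cycle* of order $l$. The arriving vector of a wave is not touched by the later waves of its cycle. In particular, the cycle leaves the heights $1,\dots,l$ occupied.

Run cycles of orders $1,\dots,m-1$, and then $m$ cycles of order $m$. There are at most $2m^2$ waves, so at most $4m^2\le n$ standard basis vectors are used. There are at most $2m^3$ firings, so $d(X,I)\le4m^{3/2}\le R$ throughout.

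In each of the last $m$ cycles, form $\lfloor m/(2k)\rfloor$ disjoint groups of $k$ consecutive waves of length at least $m/2$. This gives $N\ge m^2/(4k)\ge2$ groups. Let $X_j$ be the point at the end of the $j$th group, and $Z_j$ the set of its values. Then $\Delta_ju\ge0$ for every convex $u$ on $B(I,R)$.

Let $E_j$ be the $n\times k$ matrix whose columns are the labels of the $j$th group, and put

$$y_j(X)=k^{-1/2}\log\det(E_j^TXE_j).$$

Along $Ge^{tV}G^T$, the derivative of $y_j$ at $t=0$ is $k^{-1/2}\operatorname{tr}(\Pi V)$, where $\Pi$ is the orthogonal projection onto the range of $G^TE_j$. Since $\|\Pi\|=\sqrt k$, the function $y_j$ is 1-Lipschitz. It vanishes on $Z_i$ for $i<j$, because these labels have not yet been used.

Let $l_1,\dots,l_k$ be the lengths of the waves in the $j$th group, and $q_1,\dots,q_k$ their arriving vectors. Then $X_j\succeq\sum_ie^{2l_i}q_iq_i^T$. Each $q_i$ is orthogonal to the labels of later waves. So the matrix of inner products between arriving vectors and labels is triangular, and (16) gives

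$$\det(E_j^TX_jE_j)\ge\prod_{i=1}^k(e^2/2)^{l_i}\ge e^{km/2}.$$

Thus $y_j\ge m\sqrt k/2$ on $Z_j$. The sets $Z_j$ are therefore at mutual distances at least $8\epsilon'$, where $\epsilon'=m\sqrt k/16\ge\epsilon$. Since $\sqrt k\le1+16\epsilon/m$,

$$N\epsilon'\ge\frac{m^3}{64\sqrt k}\ge\frac{c\,R^2}{1+\epsilon R^{-2/3}} . \tag{17}$$

Proposition 4 and the inequality $\Lambda_{\mathbb P_n}(R,\epsilon)\ge\Lambda_{\mathbb P_n}(R,\epsilon')$ finish the proof. □

**Corollary 2** *There are a complete CAT(0) space of radius 1 and a 1-Lipschitz function on it whose uniform distance from every difference of two bounded convex functions is at least $1/200$.*

*Proof* For each integer $R\ge32$, use the construction above with $\epsilon=R/200$. Let $f_R$ be the test function from Proposition 4, shifted so that $f_R(I)=0$. All the increments $\Delta_j$ of a convex function are nonnegative. By (9) and (17), if convex functions $g,h$ satisfy (1) for $f_R$, their oscillations on $B(I,R)$ sum to at least $cR^{5/3}$.

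Divide the metric of $B(I,R)$ and the function $f_R$ by $R$, and glue all these balls at their centres. The result is a complete CAT(0) space [17, Chapter II.11], on which the glued function is 1-Lipschitz. The components of an approximation within $1/200$ would have oscillations summing to at least $cR^{2/3}$ for every $R$. □

**Remark 1** For $\epsilon$ much larger than $R^{2/3}$, Theorem 4 does not match (2), and we do not determine the order. We also leave open whether $\alpha(M)$ is finite for every single Hadamard manifold of bounded curvature.

## 6 Symmetric Spaces

We use three classical facts.

- If a connected semisimple subgroup of $GL_n(\mathbb R)$ is closed under transposition, its orbit through $I$ is totally geodesic in $\mathbb P_n$. Up to scale, every irreducible symmetric space of noncompact type arises in this way [17, Chapter II.10], [19].
- Apart from finitely many exceptional spaces, those of rank $r$ belong to the groups $SL_{r+1}(\mathbb F)$, $Sp_{2r}(\mathbb R)$, $Sp_{2r}(\mathbb C)$, to $SO_m(\mathbb C)$ and $SO^*(2m)$ with $\lfloor m/2\rfloor=r$, or to the unitary groups of signature $(r,q)$, $q\ge r$, over $\mathbb F$. Here $\mathbb F$ denotes the reals, the complex numbers or the quaternions [19, Chapter X].
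- Every connected semisimple group of isometries of such a space has a totally geodesic orbit (the Karpelevich–Mostow theorem [20]).

**Theorem 5** *Every symmetric Hadamard manifold $M$ satisfies $\alpha(M)<\infty$. If $M$ is an irreducible symmetric space of noncompact type and rank $r$, then*

$$c\,r\le\alpha(M)\le C\,r\log2r .$$

*Proof* By homogeneity the base point is irrelevant. Scaling the metric does not change $\alpha$. Passing to a complete totally geodesic submanifold does not increase it, since Lipschitz functions extend and convex functions restrict.

*Finiteness.* The manifold $M$ is a product of a Euclidean space and irreducible spaces. After rescaling the factors it becomes a totally geodesic submanifold $M'$ of block diagonal matrices in some $\mathbb P_n$. The rescaling preserves geodesics and changes distances by at most a factor $L$. Hence $\Lambda_M(R,\epsilon)\le L^2\Lambda_{M'}(LR,\epsilon/L)$, and Theorem 2 gives $\alpha(M)<\infty$. Together with Proposition 3, this also settles the exceptional spaces.

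*Lower bound.* By Proposition 3 we may assume $r\ge3$. Each classical group in the list contains $SL_r(\mathbb R)$. So $M$ contains a totally geodesic scaled copy of $\{X\in\mathbb P_r:\det X=1\}$. Its block diagonal elements, with blocks of sizes $r-1$ and 1, form a totally geodesic submanifold isometric to $\mathbb P_{r-1}$. Corollary 1 gives $\alpha(M)\ge c(r-1)$.

*Upper bound.* Except for signature $(r,q)$ with $q>3r$, the standard representation of each classical group has real dimension at most $16r$, and Corollary 1 applies.

In the remaining case, $M$ is the set of $\mathbb F$-linear maps $x:\mathbb F^r\to\mathbb F^q$ of norm less than 1, with $o=0$. The unitary group $\mathcal U$ of $\mathbb F^q$ acts isometrically by composition. Fix a subspace $E\subset\mathbb F^q$ of dimension $3r$. The maps with range in $E$ form a totally geodesic submanifold $M_0$, which is the space of signature $(r,3r)$. After scaling, we have $M_0\subset\mathbb P_n$ with $n\le16r$ and $o=I$. The unitary group $\mathcal U_0$ of $E$ acts on it by orthogonal conjugations, and so preserves $h_\epsilon$.

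A linear isometry between two subspaces of an inner product space extends to a unitary map. This has two consequences.

- If $y\in M_0$ and $x,x'\in M$, some element of $\mathcal U$ fixes $y$ and moves $x,x'$ into $M_0$. Indeed, the three ranges span a subspace of dimension at most $3r$.
- If an element of $\mathcal U$ maps one pair of points of $M_0$ to another, so does an element of $\mathcal U_0$.

It follows that the restriction of $h_\epsilon$ to $M_0$ has a unique $\mathcal U$-invariant extension $h$ to $M$. It is convex, because every geodesic segment can be moved into $M_0$.

For $y\in M_0$, restrict the support $\varphi_y$ of Theorem 2 to $M_0$, and average it over the stabilizer of $y$ in $\mathcal U_0$. This preserves convexity and items 1–3. By the two facts above, the average extends to the ball $B(y,\epsilon)$ of $M$, invariantly under the stabilizer of $y$ in $\mathcal U$. The extension is again continuous and convex, and it satisfies items 1–3. Supports at the other points of $M$ are obtained by the action of $\mathcal U$.

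Thus $h$ is $\epsilon$-supported, and $0\le h\le A_n\big(d^2(\cdot,o)/\epsilon+4|\rho|\,d(\cdot,o)\big)$. Proposition 2 gives $\alpha(M)\le4A_n\le Cr\log2r$. □

## 7 Example and application

### 7.1 Example

Let $\mathbb H=\{(u,v):v>0\}$ be the Poincaré half-plane, and let $\delta$ be the distance from $(0,1)$. The map

$$(u,v)\mapsto\frac1v\begin{pmatrix}1&u\\u&u^2+v^2\end{pmatrix}$$

identifies $\mathbb H$ with the matrices of determinant 1 in $\mathbb P_2$. It multiplies distances by $\sqrt2$, and $\lambda=(\delta,-\delta)$. By Theorem 2, every 1-Lipschitz function on $\mathbb H$ is within $\epsilon$ of $g-h$, where $g$ is convex and

$$h=A_2\big(\delta^2/\epsilon+2\sqrt2\,\delta\big).$$

Take $\epsilon=R/100$. The Lipschitz constants of $g$ and $h$ on the ball of radius $R$ then stay bounded as $R\to\infty$, whereas (2) grows linearly. By Theorem 5, $\alpha$ is bounded by one absolute constant on the real, complex and quaternionic hyperbolic spaces of all dimensions.

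### 7.2 Application to constrained maximization problems

Let $f$ be 1-Lipschitz on $\mathbb P_n$, let $\Omega$ be a nonempty compact convex set, and let $g$ be given by Theorem 2. Consider the problem

$$\max\{h_\epsilon(X)-t:\ X\in\Omega,\ g(X)\le t\}.$$

It asks for the maximum of a convex function over a closed convex subset of the Hadamard manifold $\mathbb P_n\times\mathbb R$, as in [5, Sect. 6.2]. By (1), every solution minimizes $f$ on $\Omega$ within $2\epsilon$. The objective does not depend on $f$, which enters only through the feasible set.

The forward step of the algorithm of [5], applied to $g-h_\epsilon$, is also independent of $f$. Let $X^k=Qe^\mu Q^T$ with $\mu=\lambda(X^k)$. The smooth function $\ell_{X^k}$ of Sect. 4 touches $h_\epsilon$ from below at $X^k$, so its gradient there is a subgradient of $h_\epsilon$. With this subgradient and step size $c_k$, the forward step is

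$$Y^k=Q\exp\Big(\mu+c_kA_n\big(2\mu/\epsilon+4\rho\big)\Big)Q^T .$$

The function $g$, however, is defined by a maximization over a ball of radius $\epsilon$. Our results bound the size of the decomposition, and make no claim about the cost of evaluating $g$.

## References

1. Hartman, P., On functions representable as a difference of convex functions, Pacific J. Math., **9**, 707–713 (1959)
2. Hiriart-Urruty, J.B., Generalized differentiability, duality and optimization for problems dealing with differences of convex functions, Convexity and Duality in Optimization, Springer, 37–70 (1985)
3. Lasry, J.M., Lions, P.L., A remark on regularization in Hilbert spaces, Israel J. Math., **55**, 257–266 (1986)
4. Cepedello Boiso, M., Approximation of Lipschitz functions by Δ-convex functions in Banach spaces, Israel J. Math., **106**, 269–284 (1998)
5. Souza, J.C.O., Oliveira, P.R., A proximal point algorithm for DC functions on Hadamard manifolds, J. Glob. Optim., **63**, 797–810 (2015)
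6. Bergmann, R., Ferreira, O.P., Santos, E.M., Souza, J.C.O., The difference of convex algorithm on Hadamard manifolds, J. Optim. Theory Appl., **201**, 221–251 (2024)
7. Ferreira, O.P., Gonçalves, D.S., Louzeiro, M.S., Németh, S.Z., Zhu, J., A subdifferential characterization via Busemann functions and applications to DC optimization on Hadamard manifolds, arXiv:2602.20931 (2026)
8. Azagra, D., Ferrera, J., Regularization by sup-inf convolutions on Riemannian manifolds: an extension of Lasry–Lions theorem to manifolds of bounded curvature, J. Math. Anal. Appl., **423**, 994–1024 (2015)
9. Hamilton, L., Moitra, A., A no-go theorem for robust acceleration in the hyperbolic plane, Advances in Neural Information Processing Systems, **34** (2021)
10. Criscitiello, C., Boumal, N., Curvature and complexity: better lower bounds for geodesically convex optimization, Conference on Learning Theory (2023)
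11. Criscitiello, C., Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space, arXiv:2610.26815 (2026)
12. Lyons, R., Determinantal probability measures, Publ. Math. IHÉS, **98**, 167–212 (2003)
13. Kalton, N., Konyagin, S.V., Veselý, L., Delta-semidefinite and delta-convex quadratic forms in Banach spaces, Positivity, **12**, 221–240 (2008)
14. Biane, P., Bougerol, P., O'Connell, N., Littelmann paths and Brownian paths, Duke Math. J., **130**, 127–167 (2005)
15. Anderson, R., Lovász, L., Shor, P., Spencer, J., Tardos, É., Winograd, S., Disks, balls, and walls: analysis of a combinatorial game, Amer. Math. Monthly, **96**, 481–493 (1989)
16. Sakai, T., Riemannian Geometry, Translations of Mathematical Monographs, **149**, American Mathematical Society, Providence (1996)
17. Bridson, M.R., Haefliger, A., Metric Spaces of Non-Positive Curvature, Springer, Berlin (1999)
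18. Bhatia, R., Matrix Analysis, Springer, New York (1997)
19. Helgason, S., Differential Geometry, Lie Groups, and Symmetric Spaces, Academic Press, New York (1978)
20. Mostow, G.D., Some new decomposition theorems for semi-simple groups, Mem. Amer. Math. Soc., **14**, 31–54 (1955)
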